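# CONVEX FORMULATIONS OF DATA RECONCILIATION PROBLEMS FOR ONE-DIMENSIONAL HAMILTON–JACOBI EQUATIONS WITHOUT CONCAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the problem of finding, among all viscosity solutions with densities in $[0,1]$ of a one-dimensional Hamilton–Jacobi equation, one that best fits given observations. The Hamiltonian is a fixed function of the density and need not be concave or convex. The misfit is the integral of a bounded Lipschitz function of position, solution value, and density. We show that the global optimum can be computed to accuracy $\varepsilon$ by a linear program, together with data generating an exact solution that is $\varepsilon$-optimal. For piecewise affine Hamiltonians and misfits independent of the density, the running time is polynomial in $1/\varepsilon$ and in the bounds on the misfit. For nonaffine analytic Hamiltonians it is quasi-polynomial on the whole line, and also on a segment with unknown boundary data if there is at most one inflection point. The proof rests on a structural property of the corresponding conservation laws: in these cases, every point of a front tracking solution is joined to the boundary by a bounded or polylogarithmic number of characteristics and fronts, however many waves the solution contains.

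## 1. Introduction.

**1.1. Motivation.** *Data reconciliation*, also called strong-constraint variational data assimilation, asks for the solution of an evolution equation that is closest to a set of measurements. For a scalar conservation law, or the equivalent Hamilton–Jacobi (HJ) equation, this problem is nonconvex and nonsmooth. Adjoint methods can accommodate shocks [5, 19], but they are local. Exhaustive search takes exponential time, because the $\varepsilon$-entropy of the set of solutions is already of order $1/\varepsilon$ for uniformly convex fluxes [2].

Claudel and Bayen [6] showed that, for a concave Hamiltonian, the compatibility conditions between piecewise affine data are convex. This turns a class of traffic estimation problems into convex programs. Mixed integer extensions to networks are given in [4]. The approach has two limitations. First, internal measurements are imposed as additional boundary conditions, so the estimate need not solve the equation on their supports. Second, it relies on the Lax–Hopf formula and the inf-morphism property. Both fail for nonconcave fundamental diagrams and for the Buckley–Leverett flux. The inverse design results of [7, 14] also require convexity, and concern a single observation time. The moment hierarchy of [17] allows nonconvex polynomial fluxes, but its exactness is proved for prescribed initial data.

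The contributions of this article are the following.

1. For a piecewise affine Hamiltonian with $m$ pieces, every front tracking solution has *depth* $O(m)$. Roughly, the depth is the number of characteristics and fronts needed to reach the boundary.
2. For approximations of a smooth Hamiltonian of finite type, the depth is logarithmic if there is at most one inflection point. For the Cauchy problem it is polylogarithmic with any number of inflection points.
3. Optimization over solutions of small depth reduces to a small linear program. This gives the polynomial and quasi-polynomial global algorithms of Theorem 2.4.

To our knowledge, no such guarantee was known for a flux that is neither convex nor concave.

Several ingredients come from earlier work. Backward characteristics for a flux with one inflection point were described by Dafermos [10], and the mechanism of Proposition 3.5 appears in [10, 15]. Proposition 2.8 is a front tracking version of Marconi's length estimate [15], and its level curves are those of [3]. The relation between the radius and the width of a planar graph is from [18]. Dynamic programming over all possible polygonal separators is used in geometric approximation schemes such as [1]. The passage from dynamic to linear programming follows [16].

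Section 2 states the problem and the main theorem. Sections 3 and 4 prove the depth bounds. Section 5 constructs the linear program and proves the theorem.

## 2. Scalar Hamilton–Jacobi equations.

**2.1. Solutions.** Let $X=[\xi,\chi]$ and $D=[0,T]\times X$. We consider

$$\frac{\partial M}{\partial t}-\psi\Big(-\frac{\partial M}{\partial x}\Big)=0.\tag{2.1}$$

All Hamiltonians are Lipschitz functions on $[0,1]$. After rescaling time, their Lipschitz constants are at most $1/2$. A *$\psi$-solution* is a Lipschitz viscosity solution whose *density* $\rho=-M_x$ lies in $[0,1]$. Unless stated otherwise, the constants $C,c>0$ and those in $O(\cdot)$ depend only on $\psi$ and $D$. The symbol $C_0$ denotes absolute constants.

FACT 2.1 (standard theory [8, 11, 12]). *The Cauchy problem has a unique solution, and its density is the entropy solution of $\rho_t+\psi(\rho)_x=0$. At each time, this density depends continuously in $L^1_{\rm loc}$ on the initial density (in $L^1_{\rm loc}$) and on $\psi$ (in Lipschitz norm). If $M$ is a $\psi$-solution and $U$ is a $g$-solution in the backward cone of $(t,x)$ down to time $s$, then*

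$$|M-U|(t,x)\le \sup_{|y-x|\le t-s}|M-U|(s,y)+(t-s)\|\psi-g\|_\infty.\tag{2.2}$$

DEFINITION 2.2 (finite type). *A Hamiltonian $\psi\in C^\infty([0,1])$ is of finite type if $\psi''$ has no zero of infinite order. Its inflection points are the points where $\psi''$ changes sign.*

Every nonaffine analytic function on $[0,1]$ is of finite type.

**2.2. The data reconciliation problem.** We consider two feasible sets $\mathcal S$.

- In the *segment problem*, $\mathcal S$ consists of all $\psi$-solutions in the interior of $D$. The initial and boundary data are both unknown.
- In the *line problem*, $\mathcal S$ consists of the restrictions to $D$ of the $\psi$-solutions in $(0,\infty)\times\mathbb R$.

The problem is to compute

$$J^*=\inf_{M\in\mathcal S}J(M),\qquad J(M)=\int_D h\big(z,M(z),\rho(z)\big)\,dz.\tag{2.3}$$

For some $K\ge1$, the function $h$ is bounded by $K$ and is $K$-Lipschitz. As a function of its second argument it is constant on $(-\infty,-K]$ and on $[K,\infty)$. No convexity is assumed. By adding a constant to $M$, we may restrict the infimum to solutions with $|M|\le K+C$ on $D$.

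This format includes distributed misfits on density and flow. It also includes sums $\sum_i\ell_i(M(z_i))$ of Lipschitz pointwise misfits, such as squared errors truncated outside the physical range. Indeed, $M$ is Lipschitz, so each point can be replaced by a narrow bump function. For a total error $\varepsilon$, the resulting $K$ is polynomial in $1/\varepsilon$, the number of points, and the bounds on the $\ell_i$.

Solutions will be specified by the following finite data.

DEFINITION 2.3 (schedule). *A schedule consists of an interval $Y$, times $t_0<\dots<t_l$, a piecewise affine function $M(t_0,\cdot)$ on $\mathbb R$, and a step function outside $Y$ for each $j\ge1$. To execute it, solve the Cauchy problem from $t_0$. At each reset time $t_j$, $j\ge1$, keep $M$ on $Y$ and replace the density outside $Y$ by the given step function.*

By finite speed of propagation, the result is a solution in $(t_0,\infty)\times\operatorname{int}Y$. By (2.2), the executions of one schedule with $\psi$ and with $g$ differ by at most $(t-t_0)\|\psi-g\|_\infty$.

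An *operation* is an arithmetic operation or comparison of real numbers, or an evaluation of $\psi$, $\psi'$, or $h$. Constants depending only on $\psi$ and $D$ are regarded as known.

THEOREM 2.4 (global data reconciliation). *Fix $\psi$ and $D$. Let $0<\varepsilon<1$ and $N=\max(2,K,1/\varepsilon)$. Assume one of the following cases.*

| Case | Hamiltonian | Problem | Misfit | $Q$ |
|---|---|---|---|---|
| (i) | piecewise affine with $m$ pieces | segment or line | $h$ independent of $\rho$ | $CN^{C_0m}$ |
| (ii) | finite type, at most one inflection point | segment or line | any $h$ as above | $N^{C\log N}$ |
| (iii) | finite type | line | any $h$ as above | $N^{C\log^2N}$ |

*In at most $Q$ operations one can construct and solve a linear program whose value is within $\varepsilon$ of $J^*$, and compute a schedule generating an exact solution $M^*\in\mathcal S$ with $J(M^*)\le J^*+\varepsilon$.*

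**2.3. Front tracking.** We recall the construction of [9, 11]. Let $R\subset[0,1]$ be a finite set of *nodes* containing $0$ and $1$. Let $g$ be continuous and affine between consecutive nodes. For $w\in R$, let $w^+$ be the next node, and let $s^-(w)$ and $s^+(w)$ be the left and right slopes of $g$. At $0$ and $1$, both symbols denote the only available slope. The node $w$ is *convex* if $s^-(w)<s^+(w)$ and *concave* if $s^-(w)>s^+(w)$.

A *front* $(u|u')$ has left state $u$ and right state $u'$, and its speed is the slope of the chord of $g$ between them. It is *admissible* if this chord lies on or below the graph when $u<u'$ (an *increasing* front), and on or above it when $u>u'$ (a *decreasing* front). It is *elementary* if $u$ and $u'$ are adjacent nodes.

For $R$-valued step data, the density of the $g$-solution is constant between finitely many straight admissible fronts. At an interaction point, called a *vertex*, at least two fronts arrive, with speeds strictly decreasing from left to right. The outgoing fronts form a monotone *fan* joining the leftmost and rightmost states. An increasing fan follows the edges of the lower convex envelope of $g$ between these states. A decreasing fan follows the upper concave envelope.

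For an $R$-valued schedule, the total number of fronts is polynomial in $|R|$ and the size of the schedule. To see this, measure total variation in numbers of node intervals. It bounds the number of fronts at any time, and it decreases at every nonmonotone interaction. A monotone interaction has one outgoing front, so it reduces the number of fronts.

In case (i) we take $g=\psi$, with $|R|=m+1$.

Suppose now that $\psi$ is of finite type. Let $\Sigma$ consist of its inflection points and the contact points of all lines tangent to its graph at two or more points. The set $\Sigma$ is finite. Indeed, the graph has finitely many strictly convex or strictly concave arcs. For two such arcs, consider the difference of the intercepts of their tangents of slope $\sigma$. Its derivative in $\sigma$ is the difference of the contact points, so it is strictly monotone and vanishes at most once.

For small $\delta$, choose $R\supset\Sigma$ so that $\psi'$ changes by an amount between $\delta/4$ and $\delta$ from each node to the next. Such nodes can be found by bisection. Let $g=g_\delta$ interpolate $\psi$ on $R$. Then

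$$|R|=O(1/\delta),\qquad \|g'-\psi'\|_\infty\le\delta,\qquad \|g-\psi\|_\infty\le\delta.$$

For small $r>0$, put $\Omega=(-r,T+r)\times(\xi-r',\chi+r')$. Here $r'=r$ for the segment problem and $r'=T+1$ for the line problem.

PROPOSITION 2.5 (approximation). *For every $M\in\mathcal S$ there is a front tracking $g$-solution $U$ in $\Omega$, with at most $C(|R|/r)^{C_0}$ fronts, such that*

$$\|U-M\|_{L^\infty(D)}\le C(r+\|\psi-g\|_\infty).$$

*For the line problem, $U$ solves a Cauchy problem starting at time $-2r$.*

*Proof.* On a bounded interval, any density can be replaced by a $\{0,1\}$-valued step function with $O(r^{-2})$ jumps and the same mass in each cell of a grid of mesh $r^2$. This changes its primitive by at most $r^2$.

For the line problem, shift $M$ backward in time by $2r$. Make this replacement in the initial density on a sufficiently long bounded interval, extend by zero, and apply (2.2).

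For the segment problem, dilate the graph of $M$ about its point above the center of $D$ by a factor $1+O(r)$. This gives a solution in a $3r$-neighborhood of $D$ that differs from $M$ by $O(r)$ on $D$. Use a schedule with $Y=[\xi-r,\chi+r]$ and $t_j=(j-2)r$. Its data are the above replacements of the density at time $t_j$ within distance $r$ of $Y$, extended by zero. By (2.2), each of the $O(1/r)$ periods adds $O(r^2)+r\|\psi-g\|_\infty$ to the error on $Y$. ∎

**2.4. Itineraries.** In this subsection $\psi$ is of finite type. Fix a small $\eta>0$ and an arithmetic progression of *levels* with spacing $\eta$, none of which is a node.

DEFINITION 2.6 (itinerary). *Traverse a spatial interval from left to right, joining the two states of each front monotonically. The itinerary of the resulting path is the list of levels that it crosses, with consecutive repetitions deleted.*

FACT 2.7 (elementary properties). *Consecutive entries of an itinerary differ by $\eta$. The path stays within $\eta$ of the last level crossed. If an end of the path is deleted, or a subpath is replaced by a monotone one with the same endpoints, the new itinerary is a subsequence of the old one.*

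PROPOSITION 2.8 (number of oscillations). *There is $\nu=\nu(\psi)$ with the following property for small $\eta$ and $\delta\le\eta^\nu$. At time $\tau$ after the start of a front tracking solution $U$ of the Cauchy problem for $g_\delta$, every interval of length at most $10\tau$ has an itinerary with at most $\eta^{-\nu}$ entries.*

*Proof.* Since $\psi$ is of finite type, there is $\nu_0$ such that, on any interval of length $\eta$, its uniform distance to the affine functions is at least $c\eta^{\nu_0}$. The same holds for $g$ if $\nu>\nu_0$.

A crossing of a value $k\notin R$ can be traced backward along fronts to the initial time. At a vertex, continue with the first crossing of $k$ by the incoming path. This rule preserves the direction of each crossing and the order of different crossings. Along a front, the time derivative of $U+kx$ equals the value at $k$ of the chord of that front. It is therefore at most $g(k)$ along an increasing crossing and at least $g(k)$ along a decreasing one.

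Consider a subpath going from a level $\lambda$ to $\lambda+\eta$ and back to $\lambda$. Trace its endpoints backward, and let $\ell$ be the sum of their distances at the initial and final times. Let $z_0=(t_0,x_0)$ and $z_1=(t_1,x_1)$ be the ends of the left traced curve. Each $k\in(\lambda,\lambda+\eta)\setminus R$ is crossed in both directions, and these crossings stay between the two curves. Hence

$$|U(z_1)-U(z_0)+k(x_1-x_0)-\tau g(k)|\le\ell .$$

It follows that $\ell\ge c\eta^{\nu_0}\tau$. For successive such subpaths, the numbers $\ell$ sum to $O(\tau)$. Summing over the $O(1/\eta)$ levels proves the claim with $\nu=\nu_0+2$. ∎

PROPOSITION 2.9 (continuity of the density). *Let $M$ be a $\psi$-solution and $U$ a front tracking $g_\delta$-solution in the interior of $D$, with $\delta\le\eta^\nu$. Then*

$$\|M_x-U_x\|_{L^1(D)}\le C\eta+C\eta^{-\nu-1}\|M-U\|_{L^\infty(D)}.$$

*Proof.* Fix $t\ge2\eta$ and an interval $I$ of length $\eta$ at distance at least $2\eta$ from the ends of $X$. On $\{t\}\times I$, both functions agree with solutions of Cauchy problems starting at $t-\eta$.

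Suppose first that both are front tracking solutions. By Proposition 2.8, $I$ splits into $O(\eta^{-\nu})$ intervals $I'$ on which $M_x-U_x$ oscillates by at most $4\eta$. On each of them,

$$\int_{I'}|M_x-U_x|\le4\eta|I'|+2\sup_I|M-U|.$$

The resulting bound on $\int_I|M_x-U_x|$ passes to a general $M$ by front tracking approximation and Fact 2.1. Sum over $O(1/\eta)$ intervals $I$ and integrate in $t$. The omitted part of $D$ has area $O(\eta)$. ∎

## 3. Depth of front tracking solutions.

**3.1. Strips and rays.** Let $U$ be a front tracking solution in $\Omega$. The fronts and $\partial\Omega$ form a connected plane graph, whose bounded faces we call *cells*. In a cell of state $w$, draw from each vertex on its boundary the segments of speed $s^-(w)$ that enter the cell, in either time direction, until they meet the boundary of the cell. This is the usual trapezoidal decomposition. It cuts the cells into convex polygons, called *strips*, whose number is linear in the size of the graph.

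DEFINITION 3.1 (depth). *Two edges of the graph, or an edge and a strip, are adjacent if their closures meet. The depth of $U$ is the largest distance, for this adjacency, from a strip or an edge to the set of edges of $\partial\Omega$.*

Let $z$ be an interior point of a strip of state $w$. The *ray* from $z$ is the backward segment of speed $s^-(w)$, stopped at the boundary of the cell. It stays in the strip and ends transversally at an interior point of an edge.

PROPOSITION 3.2 (rays lead to larger states). *Suppose that the ray ends on a front $F$, whose other state is $u$. Then $u>w$, and the speed of $F$ lies between $s^-(w)$ and $s^+(w)$. Moreover, either $w$ is convex and $F$ is increasing, or $w$ is concave and $F$ is decreasing.*

*Proof.* Let $\sigma$ be the speed of $F$. If $F=(w|u)$, the ray lies to its left, so $s^-(w)<\sigma$. Admissibility with $u<w$ would give $\sigma\le s^-(w)$. Thus $u>w$, and admissibility gives $\sigma\le s^+(w)$.

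If $F=(u|w)$, then $\sigma<s^-(w)$. Admissibility with $u<w$ would give $\sigma\ge s^-(w)$. Thus $u>w$ and $\sigma\ge s^+(w)$. ∎

A *climbing step* follows the ray and crosses $F$ into a strip of state $u$. Each such step increases the state, which proves the first depth bound.

PROPOSITION 3.3 (piecewise affine Hamiltonians). *Every front tracking solution in $\Omega$ has depth at most $2|R|$.*

**3.2. Hamiltonians with one inflection point.** From now until the end of section 4, $g=g_\delta$. Climbing is then too slow, because it may advance by only one node at a time. We use the following construction to move further.

Suppose that the ray ends on $F$. If $F$ is elementary, let $v$ be its starting vertex. Otherwise, let $v$ be the end of the ray, regarded as a *trivial vertex* with one incoming and one outgoing front. If $v\notin\partial\Omega$, let $\alpha<\beta$ be the extreme states of the outgoing fan at $v$. They are also incoming states at $v$.

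PROPOSITION 3.4 (a chord at the vertex). *If $v\notin\partial\Omega$, there are incoming states $a\le w<w^+\le b$ at $v$ that are not adjacent nodes and whose chord has the following property. It lies on or below $g$ if $w$ is convex, and on or above $g$ if $w$ is concave. The interval $[a,b]$ contains an inflection point.*

*Proof.* By symmetry, assume that $w$ is convex. At a trivial vertex, take the states of $F$.

At a true vertex the outgoing fan is increasing, so some increasing incoming front covers $[w,w^+]$. If one such front is not elementary, take its states. Otherwise there is exactly one, since incoming speeds are distinct. All incoming states to its left are then at most $w$, and all those to its right are at least $w^+$. It has a neighboring incoming front, which must therefore be increasing. The chords of these two fronts form a concave broken line below $g$, because their speeds decrease from left to right. Take its endpoints as $a$ and $b$.

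If $[a,b]$ contained no inflection point, $\psi$ would be strictly convex there. The chord would then lie strictly above $g$ at an interior node, a contradiction. ∎

A *step* from $z$ leads to an interior point $z'$ of a strip in one of the cells that reach $v$ from earlier times. We take $z'$ earlier than $v$ and arbitrarily close to it. Both strips touch $F$, so a step has length at most two in Definition 3.1. A sequence of steps stops when the ray or $v$ reaches $\partial\Omega$.

PROPOSITION 3.5 (expansion near an inflection point). *Fix a closed interval $I$ containing exactly one inflection point $p$, and put $\Phi(u)=|\psi'(u)-\psi'(p)|$. There are constants $B\ge2$ and $c>0$ with the following property. If $[a,b]\subset I$ and $\Phi(w)\ge B\delta$, then*

$$\max\{\Phi(a),\Phi(b)\}\ge(1+c)\Phi(w).$$

*Proof.* On each side of $p$, the function $\Phi$ increases strictly with the distance to $p$. It vanishes to finite order at $p$. By compactness there is $\vartheta<1$ such that the mean of $\Phi$ between $p$ and $u$ is at most $\vartheta\Phi(u)$ for all $u\in I$.

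By symmetry, assume that $\psi'$ has a minimum at $p$. Let $\bar\Phi$ be the mean of $\Phi$ on $[a,b]$, which equals the slope of the chord minus $\psi'(p)$.

If $w>p$, the chord lies below $g$, so

$$\bar\Phi\ge s^-(b)-\psi'(p)\ge\Phi(w).$$

The middle quantity is strictly greater than the mean of $\Phi$ on $[p,b]$. Hence $a<p$, and the mean on $[a,p]$ is at least $\bar\Phi$. This gives $\vartheta\Phi(a)\ge\Phi(w)$.

If $w<p$, the same argument starts from $\bar\Phi\ge s^+(a)-\psi'(p)\ge\Phi(w)-\delta$ and gives $\vartheta\Phi(b)\ge\Phi(w)-\delta$. Taking $B$ large completes the proof. ∎

PROPOSITION 3.6 (logarithmic depth). *If $\psi$ is of finite type with at most one inflection point, every front tracking $g_\delta$-solution in $\Omega$ has depth $O(\log(1/\delta))$.*

*Proof.* If there is no inflection point, Proposition 3.4 shows that the first step reaches $\partial\Omega$. Otherwise take $I=[0,1]$, and use climbing steps while $\Phi(w)<B\delta$. Only $O(1)$ nodes satisfy this inequality. Afterwards, move each time to the state supplied by Proposition 3.5. Since $\Phi\le1$, this can happen only $O(\log(1/\delta))$ times. ∎

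## 4. Depth for general Hamiltonians of finite type.

With several inflection points, Proposition 3.4 alone does not prevent the states from cycling. We show that a repeated large step forces either the loss of a large oscillation of the solution, or an approach to a multiple tangent of $\psi$. The first event is rare, and the second causes expansion.

PROPOSITION 4.1 (polylogarithmic depth). *Let $\psi$ be of finite type and let $\delta$ be small. Every front tracking $g_\delta$-solution of a Cauchy problem starting at time $-2r$ has depth $O(\log(1/r)\log(1/\delta))$ in $\Omega$.*

The proof occupies the rest of this section.

**4.1. Choice of the steps.** Fix a small $\theta>0$ such that the points of $\Sigma$ are more than $30\theta$ apart. For $u$ within $10\theta$ of $p\in\Sigma$, put $\Phi(u)=|\psi'(u)-\psi'(p)|$. Choose $B$ so that Proposition 3.5 holds on the $10\theta$-neighborhood of every inflection point.

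We will choose small constants $\omega$ and then $\eta$, depending only on $\psi$. We then take $\delta$ small in terms of $\eta$. Until the final count in section 4.3, the constants in $O(\cdot)$ are independent of $\omega$, $\eta$, and $\delta$.

From a point $z$ of state $w$, choose the next point $z'$ and its state $w'$ as follows.

- **Climbing step.** If $\Phi(w)$ is defined and less than $B\delta$, cross $F$. In this case $v$ denotes the end of the ray, and its fan is $F$.
- **Short step.** Otherwise, if $b-a\le4\theta$, take the state supplied by Proposition 3.5.
- **Long step.** Otherwise, call a state among $a,b,\alpha,\beta$ *distant* if it is at least $\theta$ away from $w$. Take a distant state $w'$ that maximizes $|\psi'(w')-\psi'(w)|$. The step is *flat* if this maximum is at most $\omega$, and *steep* otherwise.

**4.2. Quiet intervals.** Let $(t_*,x_*)$ be a point of the sequence and put $\tau=t_*+2r$. On the *window* $t_*-\tau/2\le t\le t_*$, consider the intervals

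$$X(t)=\{x:\ |x-x_*|\le\tau+t_*-t\}.$$

The sequence stays inside them during the window, and no front enters them as time increases. An *event* is an interaction or the exit of a front from $X(t)$. We choose the points of the sequence away from the finitely many event times.

By Proposition 2.8 and Fact 2.7, the itinerary of $X(t)$ has at most $\Lambda=\eta^{-\nu}$ entries, and it changes only by passing to a subsequence. After removing at most $\Lambda$ times, the window therefore consists of at most $\Lambda+1$ intervals on which the itinerary is constant. We call these intervals *quiet*.

Fix a quiet interval, with itinerary $\lambda_1,\dots,\lambda_L$. If $L=0$, all states are within $\eta$ of one another and there are no long steps. Assume $L\ge1$ and put $\lambda_0=\lambda_1$.

The *index* $i(z)$ is the number of entries in the itinerary of the part of $X(t)$ to the left of $z$. The state at $z$ is within $\eta$ of $\lambda_{i(z)}$. As $z$ moves forward in time inside a cell, the lengths of its left and right itineraries cannot increase. Their sum is always $L$ or $L+1$. Consequently, *the index changes by at most one along such a motion*.

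The *range* of a step is the interval of indices between the two extreme cells of its fan, just after $v$. On this range, $\lambda_i$ runs monotonically between $\alpha$ and $\beta$, up to errors $\eta$ at the ends. Both $i(z)$ and $i(z')$ are within one of the range.

For a step, let $\Gamma$ be the affine function agreeing with $g$ at $\alpha$ and $\beta$. Let $\sigma$ be its slope, and put $G=g-\Gamma$. The function $G$ is $1$-Lipschitz. All steps in Propositions 4.2–4.5 are contained in the fixed quiet interval. We treat increasing fans, for which $w$ is convex. The decreasing case follows by changing the signs of $x$ and $\psi$.

PROPOSITION 4.2 (geometry of a quiet step). *For a step with an increasing fan, the following hold.*

1. *All incoming states at $v$ lie in $[\alpha-3\eta,\beta+3\eta]$, and this interval meets $\Sigma$.*
2. *$G\ge-3\eta$ on $[\alpha,\beta]$, and $G\le0$ at every state of the fan.*
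3. *$\psi'(w)=\sigma+O(\sqrt\eta)$.*
4. *If the step is long, every $y\in\{a,b,\alpha,\beta\}$ satisfies $\psi(y)=\psi(w)+\psi'(w)(y-w)+O(\sqrt\eta)$.*

*Proof.* Let $u_0=\alpha,u_1,\dots,u_k=\beta$ be the incoming states and $\sigma_1>\dots>\sigma_k$ the incoming speeds. We claim that

$$u_i\le u_j+3\eta\qquad(i<j).\tag{4.1}$$

Otherwise, the itinerary of the incoming path has at least two descents. Replacing this path by an increasing one removes them and leaves at most one descent across the junctions with the rest of the path. The total number of descents would drop, which is impossible in a quiet interval.

Assertion 1 follows from (4.1) and Proposition 3.4. For a climbing step, use instead that $w$ is within $\eta$ of $\Sigma$ when $\delta$ is small.

Each $y\in[\alpha,\beta]$ is covered by an increasing incoming front $(u_{i-1}|u_i)$. Its chord $\Gamma_i$ satisfies $\Gamma_i(y)\le g(y)$. Summation by parts and (4.1) give

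$$g(\beta)-\Gamma_i(\beta)=\sum_{j>i}(\sigma_j-\sigma_{j-1})(\beta-u_{j-1})\le3\eta,$$

$$g(\alpha)-\Gamma_i(\alpha)=\sum_{j<i}(\sigma_{j+1}-\sigma_j)(u_j-\alpha)\le3\eta.$$

Thus $\Gamma(y)\le\Gamma_i(y)+3\eta\le g(y)+3\eta$. The states of the fan lie on the lower convex envelope, where $G\le0$. This proves assertion 2.

At a trivial vertex, assertion 3 follows from Proposition 3.2. At a true vertex we have $G(w)\le0$ and $w<\beta$. If $\beta-w\ge\sqrt\eta$, compare $G(w)$ with $G(w+\sqrt\eta)\ge-3\eta$. Otherwise, compare it with $G(\beta)=0$. In both cases, the boundedness of $\psi''$ gives $\psi'(w)\ge\sigma-O(\sqrt\eta)$. If $w>\alpha$, the same argument on the left gives the reverse inequality. If $w=\alpha$, then $F$ is the first edge of the envelope, so $s^+(w)\le\sigma$. This proves assertion 3.

For assertion 4, it remains to show that $G(a)$ and $G(b)$ are $O(\sqrt\eta)$. Both are at least $-O(\eta)$. Let $y$ be at distance $\sqrt\eta$ from $w$, toward the middle of $[a,b]$. Assertions 2 and 3 give $G(y)=O(\eta)$. By Proposition 3.4, $G(y)$ is at least a convex combination of $G(a)$ and $G(b)$, with both weights at least $\sqrt\eta$. The claim follows. ∎

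PROPOSITION 4.3 (persistence of the chord). *Consider a step with an increasing fan. Let a point lie in the same quiet interval, later than $v$, with index in the range of the step. Then its state $u$ satisfies $G(u)=O(\eta)$.*

*Proof.* The state $u$ is within $2\eta$ of $[\alpha,\beta]$, so the lower bound follows from Proposition 4.2. Suppose that $G(u)>40\eta$. Let $I$ be the component of $\{G>20\eta\}$ containing $u$. It lies in $(\alpha,\beta)$, at distance at least $20\eta$ from both ends, and has length at least $40\eta$. The graph of $g$ lies strictly above its chord over $I$.

Call a point *bad* if its state is in $I$ and its index is in the range. The index of a bad point is then at least ten away from the ends of the range. Just after $v$ there are no bad points, since they would belong to the fan, where $G\le0$.

Consider the first event time after which a bad point exists. A bad point whose cell existed just before this time would already have been bad, because its index changes by at most one. The bad point therefore lies in a new interior cell of a fan issued at this time. The two extreme cells of that fan are not bad.

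Starting at the bad cell, traverse this fan in either direction. While the path stays in $I$, its index cannot reach either end of the range, where $\lambda_i$ is close to $\alpha$ or $\beta$. Both extreme states must therefore lie outside $I$. Thus the fan crosses all of $I$ with indices in the range. It is increasing, because the itinerary increases on the range. Its interior states are corners of the lower convex envelope over an interval containing $I$. No such corner lies in $I$, which is a contradiction. ∎

**4.3. Counting the steps.** The *type* of a long step consists of the two ends of its range and the indices $i(z)$ and $i(z')$. There are at most $(\Lambda+1)^4$ types.

PROPOSITION 4.4 (repetition forces flatness). *If a long step $S_1$ is followed, at any later position in the sequence within the same quiet interval, by a long step $S_2$ of the same type, then $S_1$ is flat.*

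*Proof.* We use $w,w',\alpha,\beta,\Gamma,\sigma$ for $S_1$. The corresponding quantities for $S_2$ agree with these up to $O(\eta)$. Assume that the fans are increasing and that $w'>w$. The other cases are symmetric.

Put $\kappa=\sqrt\eta$. Choose $y\in\{w'-3\kappa,\,w'-7\kappa\}$ at distance at least $2\kappa$ from $\Sigma$. Let $j$ be an index in the range of $S_1$ with $\lambda_j=y+O(\eta)$. The step $S_1$ ends at an index greater than $j$, while $S_2$ starts at an index less than $j$. Some step $\hat S$ between them therefore starts above $j$ and ends at or below $j$. We mark its data with hats. In physical time, $S_2$ precedes $\hat S$, which precedes $S_1$.

The range of $\hat S$ comes within one of $j$, so $[\hat\alpha,\hat\beta]$ comes within $O(\eta)$ of $y$. It also comes within $3\eta$ of $\Sigma$. Its length is therefore at least $2\kappa-O(\eta)$. The range of $S_1$ extends by at least $2\kappa/\eta$ on both sides of $j$. Hence the two ranges have at least $\kappa/\eta$ indices in common. It follows that the fan of $\hat S$ is increasing and that $\lambda_i$ increases throughout the union of the two ranges. Their intersection corresponds, up to $O(\eta)$, to the interval

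$$I=[\alpha,\beta]\cap[\hat\alpha,\hat\beta],\qquad |I|\ge\kappa/2 .$$

We claim that $\Gamma-\hat\Gamma=O(\eta)$ at both ends of $I$. Each end of the common range is an end of one of the two ranges.

- If it is an end of the range of $S_1$, apply Proposition 4.3 for $\hat S$ to the corresponding extreme cell of the fan of $S_1$. At its state, $\Gamma=g=\hat\Gamma+O(\eta)$.
- If it is an end of the range of $\hat S$, apply Proposition 4.3 for $S_2$ to the corresponding extreme cell of the fan of $\hat S$. At its state, $\hat\Gamma=g=\Gamma+O(\eta)$.

This proves the claim, and hence $\hat\sigma=\sigma+O(\kappa)$.

Since $\hat S$ starts above $j$, we have $\hat w\ge y-O(\eta)$. If $\hat w\le w'+2\kappa$, then $\hat w=w'+O(\kappa)$, and Proposition 4.2(3) gives

$$\psi'(w')=\hat\sigma+O(\kappa).\tag{4.2}$$

Otherwise, $[w'-\kappa,w'+\kappa]\subset[\hat\alpha,\hat\beta]$, and $i(z')$ lies in the range of $\hat S$. We have $\hat G\ge-3\eta$ on this interval, while $\hat G(w')=O(\eta)$ by Proposition 4.3. Taylor's formula at $w'$, evaluated at $w'\pm\kappa$, again gives (4.2).

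Combining (4.2) with Proposition 4.2(3) for $S_1$ gives $\psi'(w')-\psi'(w)=O(\sqrt\eta)$. This is at most $\omega$ in absolute value when $\eta$ is small enough. ∎

PROPOSITION 4.5 (expansion along a multiple tangent). *If $\omega$ and $\eta$ are small enough, every flat step has $w$ and $w'$ within $\theta$ of $\Sigma$, and $\Phi(w')\ge2\Phi(w)$.*

*Proof.* For every distant state $y$, flatness and Proposition 4.2(4) show that the tangents of $\psi$ at $w$ and at $y$ differ by $O(\omega+\sqrt\eta)$. Since $|y-w|\ge\theta$, compactness places $w$ and $y$ within $\theta/8$ of two contact points of a common tangent. This line does not depend on $y$, since it is the tangent at the point $p\in\Sigma$ nearest to $w$.

Let $f$ be $\psi$ minus this line. The function $|f'|$ is monotone on either side of each contact point, within distance $10\theta$. Thus, at $w$ and at all distant states,

$$\Phi=|f'|,\qquad |f|\le\theta\Phi/8.\tag{4.3}$$

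We show that some distant state $y$ has $|f(y)|\ge\theta\Phi(w)/2$. Assume that $w$ is convex and $f'(w)>0$. The other cases are symmetric, up to errors $\delta\le\Phi(w)/2$ in the slopes.

Suppose first that $b\ge w+2\theta$. Then $\beta\ge w+2\theta-3\eta$ is distant. The chord line of $F$ lies below $g$ on $[\alpha,\beta]$, and its slope is within $\delta$ of $\psi'(w)$. Therefore

$$f(\beta)\ge f(w)+(\Phi(w)-\delta)(\beta-w)\ge\theta\Phi(w)/2 .$$

Suppose next that $b<w+2\theta$. Then $a\le w-2\theta$ is distant. Since $w$ is convex and $f'(w)>0=f'(p)$, we have $w>p$, and $f'$ increases on $[p,b]$. The chord over $[a,b]$ lies below $g$, so its slope is at least $s^-(b)\ge\psi'(w)$. Its value at $w$ is at most $g(w)$. Therefore

$$f(a)\le f(w)-\Phi(w)(w-a)\le-\theta\Phi(w)/2 .$$

In either case, (4.3) gives a distant state $y$ with $\Phi(y)\ge4\Phi(w)$. The choice of $w'$ then gives $|f'(w')-f'(w)|\ge3\Phi(w)$, so $\Phi(w')\ge2\Phi(w)$. ∎

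*Proof of Proposition* 4.1. Fix $\omega$ and $\eta$ as above, so that $\Lambda$ is a constant. Call a step *exceptional* if it is steep or is not contained in a quiet interval. By Proposition 4.4, a quiet interval contains at most one steep step of each type. A window therefore contains $O(1)$ exceptional steps.

Consider a run of consecutive nonexceptional steps. It can begin with only $O(1)$ climbing steps, since these start from strictly increasing states in a set of $O(1)$ nodes. Every short or flat step starts with $\Phi\ge B\delta$ and multiplies $\Phi$ by at least $1+c$. No climbing step can follow such a step. The run therefore has length $O(\log(1/\delta))$.

It follows that each window contains $O(\log(1/\delta))$ steps. The quantity $t+2r$ is halved across each window, and it exceeds $r$ in $\Omega$. The sequence reaches $\partial\Omega$ within $O(\log(1/r))$ windows. ∎

## 5. Linear programming formulation of the data reconciliation problem.

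**5.1. Decision variables and constraints.** Draw $x$ horizontally and $t$ vertically. Let $P$ be a product grid on $\overline\Omega$ that contains its corners and has mesh between $\gamma/2$ and $\gamma$. Fix a point $o\in\partial\Omega\setminus P$. A *label* with state $w\in R$ is an affine function

$$A(t,x)=g(w)t-wx+\mu,\qquad \mu\in\gamma\mathbb Z,\quad|\mu|\le K+C .$$

A *chain* is an integer combination of a symbol $\star$ and of symbols $[p,q;A]$ with $p,q\in P$. We impose $[q,p;A]=-[p,q;A]$ and $[p,p;A]=0$. The norm of a chain is the sum of the absolute values of its coefficients.

DEFINITION 5.1 (tiles). *Fix a sufficiently large constant $C_1$. There are three kinds of tiles, all with vertices in $P$.*

1. *A triangle $\tau=(p,q,p';A)$ has signed area at least $-C_1\gamma$. Its boundary is $[p,q;A]+[q,p';A]+[p',p;A]$. Its cost is $\int_{\tau\cap D}h(z,A(z),w)\,dz$ if its signed area is positive, and zero otherwise.*
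2. *A front tile $(p,q;A,A')$ has $p$ no later than $q$, an admissible pair of states $(w|w')$, and $|A-A'|\le C_1\gamma$ at $p$ and $q$. Its boundary is $[p,q;A']-[p,q;A]$. Its cost is zero.*
3. *A border tile $(p,q;A)$ has $p$ and $q$ on one side of $\Omega$. Its boundary is $\iota\star-[p,q;A]$, where $\iota\in\{0,\pm1\}$ counts the passage of the segment through $o$, positively in the counterclockwise direction. Its cost is zero.*

Each cost can be computed to accuracy $K\gamma$ by quadrature in polynomial time. This error is absorbed in the estimates below.

A *certificate* is a list of tiles whose boundaries sum to $\star$. Its cost is the sum of their costs. It has *width* at most $W$ if the sum of the boundaries can be ordered and parenthesized so that every intermediate chain has norm at most $W$.

Introduce a variable $y(Z,j)$ for each chain $Z$ of norm at most $W$ and each $1\le j\le n$. The linear program is

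$$\begin{aligned}&\text{Maximize } y(\star,n)\\ &\text{such that }\begin{cases}y(\partial\tau,1)\le\operatorname{cost}(\tau)&\text{for every tile }\tau,\\ y(Z+Z',j+j')\le y(Z,j)+y(Z',j')&\text{whenever all three variables exist.}\end{cases}\end{aligned}\tag{5.1}$$

PROPOSITION 5.2 (value of the program). *Suppose that a certificate with $n$ tiles and width at most $W$ exists. Then the value of (5.1) is the least cost of such a certificate. This value and a minimizing certificate can be computed in $n^2(CN|R|/\gamma)^{C_0W}$ operations.*

*Proof.* By induction on the parenthesization, every feasible $y(\star,n)$ is at most the cost of every such certificate.

Conversely, set $y(Z,1)$ equal to the least cost of a tile with boundary $Z$, or to a very large number if there is none. For $j=2,\dots,n$, set $y(Z,j)$ equal to the smallest right-hand side of its constraints. This point is feasible. Unfolding the minimizing choices from $(\star,n)$ gives a certificate of cost $y(\star,n)$, because a sufficiently large artificial value is never used.

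There are at most $(CN|R|/\gamma)^{C_0W}$ chains of norm at most $W$, which gives the operation count. ∎

**5.2. From solutions to certificates.**

PROPOSITION 5.3 (small depth gives small width). *Let $U$ be a front tracking solution in $\Omega$ with $n_0$ fronts, depth $d$, and $|U|\le K+C$. For every $n\ge C_0(n_0+1)$, there is a certificate with $n$ tiles, width at most $C_0(d+1)$, and cost $J(U)+O(Kn\gamma)$.*

*Proof.* We first build a planar map with exact positions and exact affine labels.

Replace each front by four topologically parallel copies with the same endpoints. Subdivide the two outer copies at the endpoints of the cuts of section 3.1 on their respective sides. The face between the two inner copies is a front tile. The other two new faces are polygons of zero geometric area, and we label each by the restriction of $U$ to the adjacent cell. Such a polygon is omitted if its side has no subdivision point. Along the edges of $\partial\Omega$, use only the two copies on the side of $\Omega$.

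Label each strip by the restriction of $U$. Triangulate each strip and each polygon of zero area from one of its vertices. All these triangles have nonnegative signed area. Finally, join a new vertex $\infty$ to the vertices on the outer face. The outer triangles are the border tiles, with their edges at $\infty$ contributing zero.

The result is a connected map on the sphere with $O(n_0+1)$ faces, each having at most three sides. Every edge not incident to $\infty$ has the same label on both sides. Any two vertices belonging to one strip, or to the copies of one edge, are at bounded distance. A breadth-first spanning tree rooted at $\infty$ therefore has height $O(d+1)$, with an absolute constant.

The edges outside this tree define a spanning tree of the dual map, of degree at most three. Root this dual tree. The faces in a proper rooted subtree fill one side of a fundamental cycle of the first tree. Their boundaries cancel except on this cycle, which has $O(d+1)$ edges. Adding the tiles along the dual tree thus involves only $O(d+1)$ edge symbols at any stage.

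Now round each coordinate to the nearest grid value, and each constant term of a label to $\gamma\mathbb Z$. All cancellations are preserved, and the conditions of Definition 5.1 hold. Rounding is monotone on each side of $\Omega$, so exactly one border tile contributes $\star$. Each cost changes by $O(K\gamma)$. Add triangles $(p,p,p;A)$ to obtain exactly $n$ tiles. ∎

**5.3. From certificates to solutions.** A certificate need not be a planar subdivision. The next proposition shows that it is nevertheless close to an exact solution.

PROPOSITION 5.4 (reconstruction). *Let $e_0=C(Nn/r)^{C_0}\gamma^{1/64}$, with sufficiently large constants, and suppose that $e_0\le1$. From any certificate with $n$ tiles one can compute, in time polynomial in $|R|$ and $1/\gamma$, an $R$-valued schedule with $Y=X$ and $t_0<0$. Its $g$-solution $U$ has $J(U)$ within $e_0$ of the cost of the certificate. For the line problem, the schedule has no resets.*

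*Proof.* Put $e=Kn\gamma$.

*Step 1: an almost exact tiling.* Forget the labels. The front tiles then have zero boundary. The sum of the boundaries of the triangles is therefore a cycle carried by $\partial\Omega$, and its multiplicity at $o$ is one. Hence

$$\sum_\tau\operatorname{sign}(\tau)\mathbf 1_\tau=\mathbf 1_\Omega\quad\text{a.e.}\tag{5.2}$$

Let $E$ be the union of the negatively oriented triangles. Their areas sum to $O(n\gamma)$, so (5.2) gives $\sum_\tau|\tau\cap E|=O(n\gamma)$. Almost every point of $\Omega\setminus E$ lies in exactly one triangle. Define $\tilde M$ and $\tilde\rho$ there to be its label and its state, and set both to zero on $E$. Their discontinuities lie on at most $3n$ segments. The cost of the certificate is

$$\int_Dh(z,\tilde M,\tilde\rho)\,dz+O(e).\tag{5.3}$$

*Step 2: approximate entropy inequalities.* Put $\mathsf q(u,k)=\operatorname{sign}(u-k)(g(u)-g(k))$. Fix $k\in[0,1]$ and $0\le\varphi\in C_c^1(\Omega)$. Apply to the certificate the linear map that sends $\star$ to zero and sends $[p,q;A]$ to

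$$\int_p^q\varphi\,\big(\mathsf q(w,k)\,dt-|w-k|\,dx\big).$$

Border tiles contribute zero. Consider a front tile, with increments $\Delta t\ge0$ and $\Delta x$, and let $\sigma$ be the speed of $(w|w')$. The condition on $A-A'$ gives $|w-w'|\,|\Delta x-\sigma\Delta t|\le2C_1\gamma$. Admissibility gives

$$\mathsf q(w,k)-\mathsf q(w',k)\ge\sigma\big(|w-k|-|w'-k|\big).$$

Each front tile therefore contributes at most $C\gamma\|\varphi\|_\infty$. Stokes' formula on the triangles and Step 1 yield

$$\int_\Omega\big(|\tilde\rho-k|\varphi_t+\mathsf q(\tilde\rho,k)\varphi_x\big)\ge-Ce\|\varphi\|_{C^1}.\tag{5.4}$$

The same argument with the forms $\varphi A\,dt$ and $\varphi A\,dx$ gives, for $\varphi$ of any sign,

$$\Big|\int_\Omega\big(\tilde M\varphi_x-\tilde\rho\varphi\big)\Big|+\Big|\int_\Omega\big(\tilde M\varphi_t+g(\tilde\rho)\varphi\big)\Big|\le Ce\|\varphi\|_{C^1}.\tag{5.5}$$

*Step 3: the schedule.* Call a time *safe* if it is at distance at least $e^{1/16}$ from the times of all vertices of the triangles. The unsafe times have measure at most $6ne^{1/16}$, which is much smaller than $r$. Choose a safe time $t_0\in(-r/2,0)$. For the segment problem, choose further safe times $t_j$, with spacings between $r/4$ and $r/2$, until $T$ is passed. Use $\tilde\rho(t_j,\cdot)$, extended by zero, as the initial and reset densities. Let $U$ be the resulting $g$-solution and $\rho$ its density. The total variation of $\rho(t,\cdot)$ is $O(n/r)$.

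We compare $\rho$ and $\tilde\rho$ between two resets by doubling variables, as in [13]. Let $\phi$ be a mollifier of radius $e^{1/4}$. Let $\Theta\ge0$ be supported at distance at least $2e^{1/4}$ from $\partial\Omega$ and from the ends of the period. Use the test function $\Theta(z')\phi(z-z')$ in (5.4) with $k=\rho(z')$, and in the entropy inequality of $\rho$ with $k=\tilde\rho(z)$. Integrate and add. The derivatives of $\phi$ cancel. Since $\|\phi\|_{C^1}=O(e^{-3/4})$, the error from (5.4) is $O(e^{1/4}\|\Theta\|_\infty)$. Replacing $\tilde\rho(z)$ by $\tilde\rho(z')$ costs $O(ne^{1/4}\|\Theta\|_{C^1})$. Thus

$$\int\big(|\tilde\rho-\rho|\Theta_t+\mathsf q(\tilde\rho,\rho)\Theta_x\big)\ge-Cne^{1/4}\|\Theta\|_{C^1}.\tag{5.6}$$

Let $t$ be a safe time in the period beginning at $t_j$. Take for $\Theta$ the product of two cutoffs. The first is a cutoff of $[t_j,t]$ with transition layers of width $e^{1/8}$. The second is a spatial cutoff that equals one on $X$ and whose transition layers move inward at speed one. The margin $r'$ leaves room for it. These spatial layers contribute a nonpositive term to (5.6).

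Near a safe time, the edges of the triangles have speeds $O(e^{-1/16})$. Across each time layer, $\tilde\rho$ and $\rho$ therefore vary by $O(nr^{-1}e^{1/16})$ in $L^1(dx)$. Just after $t_j$, they agree in the part of $\Omega$ outside $X$. Consequently

$$\|(\tilde\rho-\rho)(t)\|_{L^1(X)}\le\|(\tilde\rho-\rho)(t_j)\|_{L^1(X)}+Cnr^{-1}e^{1/16}.$$

If $t-t_j$ is shorter than the two layers, this inequality follows directly from the same bound on the variation. Iterating over the $O(1/r)$ periods and including the unsafe times gives

$$\|\tilde\rho-\rho\|_{L^1(D)}\le Cnr^{-2}e^{1/16}.\tag{5.7}$$

*Step 4: the additive constant.* Mollify $\tilde M-U$ at radius $e^{1/64}$. By (5.5) and (5.7), the gradient of the result is $O(nr^{-2}e^{1/64})$ on $D$ minus a boundary layer of that width. Mollification changes $\tilde M-U$ by $O(Kne^{1/64})$ in $L^1$, since $U$ is Lipschitz and $\tilde M$ is affine off $3n$ segments. Add to $U$ the mean of $\tilde M-U$ over $D$. Then

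$$\|\tilde M-U\|_{L^1(D)}\le CKnr^{-2}e^{1/64}.$$

Together with (5.3), (5.7), and the Lipschitz bound on $h$, this proves the estimate. The construction uses only an arrangement of $3n$ segments and one front tracking computation, so it takes polynomial time. ∎

**5.4. Proof of Theorem 2.4.** We first choose $r$ and, in cases (ii) and (iii), $\delta$. We require that, for every $\psi$-solution $M$ and every front tracking $g$-solution $U$ in the interior of $D$,

$$\|M-U\|_{L^\infty(D)}\le C(r+\|\psi-g\|_\infty)\quad\Longrightarrow\quad|J(M)-J(U)|\le\varepsilon/10.\tag{5.8}$$

In case (i), $g=\psi$ and $h$ does not depend on $\rho$, so $r=cN^{-2}$ suffices. In cases (ii) and (iii), apply Proposition 2.9 with $\eta=cN^{-2}$, and take $r=\delta=c\eta^{\nu+2}$. This $\eta$ is unrelated to the constant of section 4.

Choose $M\in\mathcal S$ with $|M|\le K+C$ on $D$ and $J(M)\le J^*+\varepsilon/10$. Proposition 2.5 gives a front tracking approximation with polynomially many fronts. Its depth is $O(m)$ in case (i) by Proposition 3.3, with an absolute constant. It is $O(\log N)$ in case (ii) by Proposition 3.6, and $O(\log^2N)$ in case (iii) by Proposition 4.1.

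These bounds do not depend on $M$. Use them to fix $n$ and $W$ as in Proposition 5.3. Then take $\gamma$ inverse polynomial in $N$, so small that the errors in Propositions 5.3 and 5.4 are at most $\varepsilon/10$. In case (i), the exponents of $N$ in $n$ and $1/\gamma$ are absolute. By Proposition 5.2, the program (5.1) is constructed and solved within $Q$ operations, and its value $V$ satisfies

$$V\le J^*+3\varepsilon/10 .$$

Apply Proposition 5.4 to a minimizing certificate. Let $U$ and $M^*$ be the solutions generated by the resulting schedule with $g$ and with $\psi$, respectively. Then $M^*\in\mathcal S$ and $\|M^*-U\|_{L^\infty(D)}\le C\|\psi-g\|_\infty$. By (5.8),

$$J^*\le J(M^*)\le V+2\varepsilon/10\le J^*+\varepsilon/2 .$$

This proves both assertions of the theorem. ∎

## 6. Conclusion.

Global data reconciliation for one-dimensional HJ equations does not require a Lax–Hopf formula. In the three cases of Theorem 2.4, wave diagrams have small depth, and this leads to a linear program of polynomial or quasi-polynomial size.

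The result is a complexity bound. Its exponents are far too large for direct implementation, and we do not claim that they are optimal. Three situations are not covered: smooth Hamiltonians with several inflection points on a segment with unknown boundary data; density-dependent misfits for piecewise affine Hamiltonians; and misfits that couple distant points, such as travel times of vehicles with unknown labels.
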